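# Cardinality systems with many constraints: sum inequalities and the sharp factor e

Claude

*Autonomous unpublished manuscript*

**Abstract** Mourtos proved that two families of sum inequalities describe the convex hull of two cardinality constraints with a common domain, common upper bounds $u_k$ and zero lower bounds. We determine how much of this survives for any number of such constraints, each satisfiable on its own. If every variable lies in at most $\Delta$ constraints, then every point satisfying the sum inequalities is a convex combination of assignments that respect the upper bounds $eu_k+2\Delta$, where $e=2.718\ldots$ The factor $e$ cannot be reduced. This remains true if the additive term may depend arbitrarily on $\Delta$ and the domain, and if one adds all valid inequalities of all subsystems with a fixed number of constraints. For systems with lower bounds only, $n$ of them positive, the corresponding sharp factor for the intersection of the single-constraint hulls is $1/n$. With bounds of both kinds, no constant factors exist.

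**Keywords** Global cardinality constraint · Polyhedral combinatorics · Linear relaxation · Convex order

## 1 Motivation

Consider variables $x_j$, $j\in J$, with a common domain of real numbers $D=\{d_0<\dots<d_m\}$, where $m\ge1$, and let $K=\{0,\dots,m\}$. The *global cardinality constraint* (Régin 1996), imposed on some of these variables, asks that between $l_k$ and $u_k$ of them take the value $d_k$, for every $k\in K$. A *cardinality system* (Mourtos 2016) imposes the same bounds on several sets of variables:

$$cardinality(x,J_c;l,u),\qquad c\in C. \tag{1}$$

We call the sets $J_c$ *scopes* and assume that they cover $J$. The case $l_k=0$, $u_k=1$ is the *alldifferent* system.

System (1) can be relaxed to a linear program with one variable for each variable-value pair. A line of polyhedral work seeks instead a relaxation in the original variables. Its main tools are the *sum inequalities*, which bound the sum of any subset of a scope from below and from above (Williams and Yan 2001; Hooker 2012, Sect. 7.10.1). They can be separated by sorting.

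These inequalities are known to be exact in special cases. Mourtos (2016, Theorem 15) proves that they describe the convex hull of one or two cardinality constraints when $l=0$, and shows by example that positive lower bounds create further facets. Magos et al. (2012) prove exactness for alldifferent systems with the so-called inclusion property, and Di Summa (2015) gives a short proof. For three alldifferent constraints that property is also necessary (Magos et al. 2012). Further facets have been derived from particular configurations of constraints (Magos and Mourtos 2011; Bergman and Hooker 2014).

Exactness therefore ends at two constraints, which leaves two questions. How far from the convex hull can the sum inequalities be in a general system? And how much would be gained by describing the hulls of three, four or any fixed number of constraints? We know of no earlier answer to either. We measure the gap by the factor by which the bounds must be loosened before the convex hull contains the relaxation.

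In this paper, after introducing the relaxations (Sect. 2), we show that for $l=0$ the factor $e$ suffices for every domain and every family of scopes, up to an additive rounding term (Sect. 3). We then construct systems showing that no smaller factor suffices, even after adding the hulls of all subsystems with a fixed number of constraints (Sect. 4). Finally, we show that lower bounds admit no universal constant (Sect. 5). The additive term cannot be dropped, so these factors describe systems whose bounds are large compared with it.

The constant $e$ has a precedent in online deadline scheduling, where it is the optimal competitive ratio for the maximum speed (Bansal et al. 2007) and for the number of machines with unit jobs (Devanur et al. 2014). We borrow two ideas from that work: the density $1/s$ on an interval $[t/e,t]$, and the use of a hard demand profile governed by $\ln v\le v/e$. The new difficulty is that each $x_j$ must be reproduced exactly as a mean, over an arbitrary domain in which the values at both ends are scarce. The rounding arguments are standard (Beck and Fiala 1981; Raghavan and Thompson 1987; Berger 1997), as is the use of large girth against local inequalities (e.g., Arora et al. 2006).

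## 2 The polytope and its relaxations

For $y\in D^J$, let $o(y;c,k)=|\{j\in J_c:y_j=d_k\}|$. The polytope of (1) is

$$P(l,u)=\operatorname{conv}\{y\in D^J:\ l_k\le o(y;c,k)\le u_k\text{ for all }c\in C,\ k\in K\}.$$

The bounds of a given system are integers with $0\le l_k\le u_k$ and $u_k\ge1$. Loosened bounds may be arbitrary reals, and $u=\infty$ means that there are no upper bounds. A scalar added to a vector is added to each entry, and $a^+=\max\{a,0\}$. The *degree* $\Delta$ is the largest number of scopes containing one variable.

For $r\ge1$ define

$$P_r(l,u)=\bigcap_{C'\subseteq C,\ |C'|\le r}\operatorname{conv}\{y\in D^J:\ y\text{ satisfies the constraints in }C'\}.$$

This relaxation includes every inequality that can be derived from $r$ constraints at a time. When $l=0$ we write $P(u)$ and $P_r(u)$.

Let $l=0$ and let $u$ be finite. Put $U_{-1}=0$, $U_k=u_0+\dots+u_k$ and $U=U_m$. We always assume that $|J_c|\le U$, which says that each constraint is satisfiable on its own. Define the step function

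$$d(s)=d_k\quad\text{for }U_{k-1}<s\le U_k .$$

The sum inequalities are

$$\int_0^{|S|}d(s)\,ds\ \le\ \sum_{j\in S}x_j\ \le\ \int_{U-|S|}^{U}d(s)\,ds,\qquad S\subseteq J_c,\ c\in C. \tag{2}$$

Let $Q(u)$ be their solution set. Clearly $P(u)\subseteq P_r(u)\subseteq Q(u)$, and the theorem of Mourtos states that $P(u)=Q(u)$ when $|C|\le2$. With three constraints there is already a gap that does not shrink as the bounds grow.

*Example 1* Let $D=\{0,1,2\}$ and $u=(L,2L,L)$. Take disjoint sets $A_1,A_2$ of size $2L$ and $B_1,B_2$ of size $L$. The scopes are $A_1\cup A_2$, $A_1\cup B_1$ and $A_2\cup B_2$. Let $x$ equal $1$ on $A_1\cup A_2$ and $2$ on $B_1\cup B_2$. Then $x$ satisfies the last two constraints, and on the first scope it is the average of all solutions. Hence $x\in Q(u)$.

Suppose that $x\in P(u')$. Every solution used to represent $x$ equals $2$ on $B_1\cup B_2$, so its sum over $A_1\cup A_2$ is at most $u'_1+4(u'_2-L)$. It follows that $u'_1+4u'_2\ge8L$, whereas $u_1+4u_2=6L$. Thus some bound must grow by a factor of at least $4/3$.

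We need three tools. A *fractional assignment* is a matrix $z\in[0,1]^{J\times K}$ with $\sum_kz_{jk}=1$ for all $j$. Its *mean* is the vector with entries $\sum_kd_kz_{jk}$, and its *loads* are $z(c,k)=\sum_{j\in J_c}z_{jk}$. Put $\Lambda=\ln(13|J||C||D|)$.

**Lemma 1** *Let $z$ be a fractional assignment with mean $x$.*

*(i) The point $x$ is a convex combination of vectors $y\in D^J$ with $|o(y;c,k)-z(c,k)|\le2\Delta$ for all $c,k$.*

*(ii) If $z(c,k)\le v_k$ for all $c,k$, then $x\in P\big((1+\varepsilon)(v+1+\Lambda/\varepsilon)\big)$ for every $\varepsilon>0$.*

*(iii) If there is only one scope and $z(c,k)\le v_k$ for integers $v_k$, then $x\in P(v)$.*

By (i), the relaxation in variable-value pairs loses only an additive term. The multiplicative losses found below are thus a cost of using local inequalities in the original variables.

The *incidence graph* of a system joins $c\in C$ to each $j\in J_c$. A *cover* of a graph is a finite graph with a projection onto it that maps the neighbours of each node bijectively onto the neighbours of its image. We also require all nodes to have equally many preimages.

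**Lemma 2** *For every $r$, every incidence graph has a cover with no cycle of length at most $2r$.*

The standard proofs of Lemmas 1 and 2 are in the Appendix.

**Lemma 3** *Suppose that the incidence graph has no cycle of length at most $2r$. Suppose also that for each $c\in C$ there is a random vector $y^c\in D^{J_c}$, with expectation $(x_j)_{j\in J_c}$, in which each $d_k$ always occurs at most $u_k-1$ times and, if $l_k>0$, at least $l_k+1$ times. Then $x\in P_r(l,u)$.*

*Proof* Let $|C'|\le r$. The constraints in $C'$ and their variables form a forest. Root each tree at a constraint and order $C'$ by depth. Each scope then meets the union of the earlier ones in at most one variable.

Draw all vectors $y^c$ independently. Put $y_j=y^c_j$, where $c$ is the first constraint of $C'$ containing $j$, or any fixed constraint containing $j$ if $C'$ has none. Then $\mathbb Ey=x$. For $c\in C'$, the restriction of $y$ to $J_c$ differs from $y^c$ in at most one entry, so $y$ satisfies constraint $c$. □

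## 3 A relaxation within the factor e

The main result of this section is the following.

**Theorem 4** *For every cardinality system with $l=0$ and $|J_c|\le U$ for all $c\in C$,*

$$P(u)\subseteq Q(u)\subseteq P(eu+2\Delta). \tag{3}$$

*Moreover, whatever the degree, for every $\varepsilon>0$,*

$$Q(u)\subseteq P\big((1+\varepsilon)(eu+1+\Lambda/\varepsilon)\big). \tag{4}$$

We turn each coordinate $x_j$ into a distribution on $D$ by a rule that looks neither at the scopes nor at the other coordinates. A *density* is a nonnegative function $f$ on $(0,U)$ with integral $1$, and its *mean* is $\int d(s)f(s)\,ds$. A list of at most $U$ reals is *admissible* if all its sublists satisfy (2). The entries of an admissible list lie in $[d_0,d_m]$.

**Theorem 5** *There are densities $f_x$, $x\in[d_0,d_m]$, depending only on $D$ and $u$, such that $f_x$ has mean $x$ and every admissible list $(x_j)$ satisfies*

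$$\sum_jf_{x_j}(s)\le e\qquad\text{for almost all }s\in(0,U).$$

For a single list known in advance, $e$ can be replaced by $1$. This is a classical fact about majorization; see Beiglböck and Juillet (2016, Sect. 4) for its formulation through the extended convex order. The point of Theorem 5 is that one family serves all lists.

We prepare the proof with some notation and two lemmas. For $0<s\le U$ and $b\in\mathbb R$, define

$$H(s)=\frac1s\int_0^sd(t)\,dt,\qquad \Phi_b(s)=\int_0^s(b-d(t))\,dt=s\,(b-H(s)),\qquad G(b)=\sum_{k\in K}u_k(b-d_k)^+,$$

and put $\Phi_b(0)=0$. The function $H$ is nondecreasing, and $\Phi_b$ is concave with maximum $G(b)$. Applying (2) to the entries smaller than $b$ shows that every admissible list satisfies

$$\sum_j(b-x_j)^+\le G(b). \tag{5}$$

Let $\Gamma$ be the staircase path through the points

$$(U_0,d_0),\ (U_0,d_1),\ (U_1,d_1),\ (U_1,d_2),\ \dots,\ (U_{m-1},d_m).$$

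If $(t,b)\in\Gamma$, then $0<t<U$, $d\le b$ on $(0,t)$, and $d\ge b$ on $(t,U)$. Hence $\Phi_b$ is nondecreasing on $[0,t]$ and $\Phi_b(t)=G(b)$.

By *reflection* we mean negating all values and replacing $s$ by $U-s$. It maps admissible lists, and the path $\Gamma$, to those of the reflected data.

The first lemma supplies densities for small values of $x$. For $(t,b)\in\Gamma$ with $b>d_0$ we have $G(b)>0$, and we define

$$I(t,b)=\{s\in(0,t):\Phi_b(s)\ge G(b)/e\},\qquad N(t,b)=\int_{I(t,b)}\frac{ds}{\Phi_b(s)},\qquad \xi(t,b)=b-\frac1{N(t,b)}.$$

Let $g_{t,b}(s)=(b-\xi(t,b))/\Phi_b(s)$ for $s\in I(t,b)$, and $g_{t,b}(s)=0$ otherwise.

**Lemma 6** *The function $g_{t,b}$ is a density with mean $\xi(t,b)$, and $H(t)\le\xi(t,b)<b$. The function $\xi$ is continuous on the part of $\Gamma$ with $b>d_0$, and equals $d_0$ when $t=U_0$.*

*Proof* Put $v(s)=\Phi_b(s)/G(b)$. This concave function starts at $0$ and increases strictly until it reaches $1=v(t)$. So there is a unique $s_0\in(0,t)$ with $v(s_0)=1/e$, and $I(t,b)=[s_0,t)$. Thus $0<N<\infty$, $\xi<b$, and $g_{t,b}$ has integral $1$. Its mean is $\xi$, because

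$$\int(b-d(s))\,g_{t,b}(s)\,ds=(b-\xi)\int_{s_0}^t\frac{\Phi_b'(s)}{\Phi_b(s)}\,ds=(b-\xi)\ln e=b-\xi .$$

If $t=U_0$, then $d=d_0$ on $I(t,b)$, so this mean is $d_0$.

Since $H(t)=b-G(b)/t$, the inequality $H(t)\le\xi$ is equivalent to $G(b)N\ge t$. Let $\psi(v)=-1$ for $v<1/e$ and $\psi(v)=1/v-1$ for $1/e\le v\le1$. Then

$$\int_0^t\psi(v(s))\,ds=G(b)N-t,\qquad \int_0^t\psi(v(s))\,v'(s)\,ds=\int_0^1\psi(v)\,dv=0 .$$

Let $\zeta>0$ be the right derivative of $v$ at $s_0$. Before $s_0$, both $\psi(v(s))$ and $\zeta-v'(s)$ are nonpositive. After $s_0$, both are nonnegative. Integrating their product gives $\zeta\,(G(b)N-t)\ge0$, as required.

Finally, write $N$ as an integral over $(0,U)$, with integrand zero outside $I(t,b)$. The integrand is at most $e/G(b)$, and for fixed $s\notin\{s_0,t\}$ it is continuous at $(t,b)$. By dominated convergence, $N$ and $\xi$ are continuous. □

Reflection supplies densities for large values of $x$. The next lemma lets us join the two families at no extra cost. For $0<\sigma<U$ define

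$$\kappa_\sigma(s)=\min\left\{\frac eU,\ \frac{(e-\sigma/s)^+}{U-\sigma}\right\}\ \text{ for }s<\sigma,\qquad \kappa_\sigma(s)=\kappa_{U-\sigma}(U-s)\ \text{ for }s>\sigma, \tag{6}$$

and $\kappa_\sigma(\sigma)=0$.

**Lemma 7** *There are a point $(\sigma,\mu)\in\Gamma$ and a density $h\le\kappa_\sigma$ with mean $\mu$.*

*Proof* We first show that $\int\kappa_\sigma>1$ for every $\sigma$. With $\theta=\sigma/U$ and $s=\sigma v$,

$$\int_0^\sigma\kappa_\sigma(s)\,ds=\theta\int_0^1\min\left\{e,\frac{(e-1/v)^+}{1-\theta}\right\}dv .$$

The last integral is always at least $\int_{1/e}^1(e-1/v)\,dv=e-2$. For $\theta\ge1/2$ it is at least

$$\int_{1/e}^{2/e}2(e-1/v)\,dv+\int_{2/e}^1e\,dv=e-2\ln2 .$$

The same estimates apply on $(\sigma,U)$ with $1-\theta$ in place of $\theta$. By symmetry we may assume $\theta\ge1/2$, and then

$$\int_0^U\kappa_\sigma\ \ge\ \theta(e-2\ln2)+(1-\theta)(e-2)\ \ge\ e-1-\ln2\ >\ 1 .$$

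Hence $h_\sigma=\kappa_\sigma/\int\kappa_\sigma$ is a density bounded by $\kappa_\sigma$. Its mean $\bar d(\sigma)$ lies in $[d_0,d_m]$ and is continuous in $\sigma$, by dominated convergence. The continuous function $(t,b)\mapsto\bar d(t)-b$ is nonnegative at the start of $\Gamma$ and nonpositive at its end. Take a zero $(\sigma,\mu)$ of this function and put $h=h_\sigma$. □

*Proof (Theorem 5)* Fix $\sigma,\mu,h$ as in Lemma 7 and put $f_\mu=h$.

To each $x\in[d_0,\mu)$ we attach a point $(t,b)\in\Gamma$ with $b>d_0$ and $t\le\sigma$, as follows.

- If $x\ge\xi(\sigma,\mu)$, take $(t,b)=(\sigma,\mu)$.
- Otherwise, take a point with $\xi(t,b)=x$ on the part of $\Gamma$ from $(U_0,\min\{d_1,\mu\})$ to $(\sigma,\mu)$. It exists by Lemma 6 and the intermediate value theorem.

In both cases $\xi(t,b)\le x<b$. Define

$$f_x=\lambda\,g_{t,b}+(1-\lambda)\,h,\qquad \lambda=\frac{b-x}{b-\xi(t,b)}\in(0,1]. \tag{7}$$

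This density has mean $x$, since $b=\mu$ in the first case and $\lambda=1$ in the second. For $x>\mu$ we use the reflected construction with the same $h$. Then $f_x$ is a convex combination of $h$ and a density that vanishes outside $(\sigma,U)$.

Now fix an admissible list $(x_j)$ and a point $s\ne\sigma$. Since (6) is symmetric under reflection, we may assume $s<\sigma$. Put $\eta=h(s)$, so that $\eta\le e/U$. For $x_j<\mu$, let $t_j,b_j,\lambda_j$ be the parameters in (7).

Call $j$ *active* if $x_j<\mu$ and $s\in I(t_j,b_j)$. If $j$ is not active, then $f_{x_j}(s)\le\eta$. If $j$ is active, Lemma 6 gives

$$H(s)\le H(t_j)\le\xi(t_j,b_j)\le x_j<b_j .$$

Therefore the number $\rho_j=(b_j-x_j)/(b_j-H(s))$ satisfies $0<\rho_j\le\lambda_j\le1$. Also $\lambda_jg_{t_j,b_j}(s)=(b_j-x_j)/\Phi_{b_j}(s)=\rho_j/s$. Hence

$$f_{x_j}(s)\le\frac{\rho_j}s+(1-\rho_j)\,\eta\qquad\text{for active }j. \tag{8}$$

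If $s\ge U/e$, or if no index is active, then every term $f_{x_j}(s)$ is at most $e/U$. The list has at most $U$ entries, so the claim follows.

Assume therefore that $s<U/e$, which implies $\eta s<1$, and that some index is active. Among the pairs $(t_j,b_j)$ of active indices, let $(t,b)$ be one with the largest second coordinate. For active $j$ we have $x_j\ge H(s)$, and so $\rho_j\le(b-x_j)/(b-H(s))$. By (5),

$$\frac1s\sum_{j\text{ active}}\rho_j\ \le\ \frac{G(b)}{\Phi_b(s)}\ \le\ \min\{e,\sigma/s\}.$$

Here the bound $e$ holds because $s\in I(t,b)$. The bound $\sigma/s$ holds because concavity gives $\Phi_b(s)\ge(s/t)G(b)$, and $t\le\sigma$. Together with (8), this yields

$$\sum_jf_{x_j}(s)\le\eta U+(1-\eta s)\min\{e,\sigma/s\}.$$

If $\eta=0$, the right-hand side is at most $e$. If $\eta>0$, it is at most $\eta(U-\sigma)+\sigma/s$, which is at most $e$ by (6). □

*Proof (Theorem 4)* Let $x\in Q(u)$ and put $z_{jk}=\int_{U_{k-1}}^{U_k}f_{x_j}(s)\,ds$. This is a fractional assignment with mean $x$. Each list $(x_j)_{j\in J_c}$ is admissible, so Theorem 5 gives

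$$z(c,k)\le eu_k,\qquad c\in C,\ k\in K. \tag{9}$$

Parts (i) and (ii) of Lemma 1 now give (3) and (4). □

*Example 2* The additive term cannot be omitted, whatever the constant factor. Let $|D|=t$ and $u_k=1$ for all $k$, and take as scopes all $t$-subsets of a set of $t^2$ variables. The constant vector whose entries equal the average of $D$ lies in $Q(u)$. However, every assignment is constant on some scope. So $P(\alpha u)=\emptyset$ for $\alpha<t$.

## 4 The factor e is best possible

We now show that Theorem 4 is sharp, and that describing the hulls of any fixed number of constraints does not improve it.

**Theorem 8** *For every $\alpha$ with $1\le\alpha<e$ there are integers $m$ and $\Delta$ with the following property. For all $r\ge1$ and $B\ge0$ there are a system with domain $\{0,1,\dots,m\}$, degree $\Delta$ and $l=0$, and a point $x\in P_r(u)$, such that*

$$\sum_{j\in J}x_j>\max\Big\{\sum_{j\in J}y_j:\ y\in P(\alpha u+B)\Big\}.$$

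*In particular, $P_r(u)\not\subseteq P(\alpha u+B)$ and $Q(u)\not\subseteq P(\alpha u+B)$.*

The construction has positive integer parameters $p,n,M,L$, with $M\ge2$. Put $\gamma=1+1/p$ and $W_i=L\gamma^{\,n+1-i}$ for $1\le i\le n+1$. Define

$$w_k=W_k-W_{k+1}=\frac{W_{k+1}}p\ \ (1\le k<n),\qquad w_n=W_n,\qquad a_k=\frac{\gamma^pW_{k+1}}p\ \ (1\le k\le n).$$

We consider only those $L$ for which all $w_k$ and $a_k$ are integer multiples of $M^n$. Such $L$ can be arbitrarily large. Note that $a_1\ge\dots\ge a_n=\gamma^pL/p$ and

$$\sum_{q=i}^nw_q=W_i\quad(1\le i\le n),\qquad \sum_{k=1}^n\frac{w_k}{a_k}=\frac{n+p}{\gamma^p}. \tag{10}$$

Let $A$ be a common multiple of $a_1,\dots,a_n$. The system is as follows.

- The variables form disjoint sets $V_1,\dots,V_n$ with $|V_i|=A/M^i$.
- For each $k=1,\dots,n$, the set $V_1\cup\dots\cup V_k$ is partitioned into $A/a_k$ scopes of *level* $k$. Each of them contains $a_k/M^i$ variables of $V_i$, for every $i\le k$.
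- The domain is $\{0,1,\dots,M^n\}$. The value $M^k$, for $1\le k\le n$, has upper bound $w_k/M^k+1$. The value $0$ has upper bound $1+\max_c|J_c|$. All other values have upper bound $1$.

The degree is $n$. A cover of the incidence graph gives a system of the same description, with the same bounds and with $A$ replaced by a multiple. By Lemma 2 we may therefore assume that there is no cycle of length at most $2r$.

Let $x_j=M^i$ for $j\in V_i$. Then $\sum_jx_j=nA$.

**Lemma 9** $x\in P_r(u)$.

*Proof* Fix a scope of level $k$. Bernoulli's inequality holds for all integer exponents, so $\gamma^{\,t-p}\ge1+(t-p)/p=t/p$ for every integer $t$. Taking $t=k-i+1$ gives

$$(k-i+1)\,a_k\le\gamma^{\,k-i+1}W_{k+1}=W_i=\sum_{q=i}^nw_q,\qquad 1\le i\le k. \tag{11}$$

Consider the transportation problem in which each $i\le k$ must send the amount $a_k$ to destinations $q$ with $i\le q\le n$, and destination $q$ has capacity $w_q$. A set of sources with least element $i$ has at most $k-i+1$ members, so (11) implies Hall's condition. Hence there are numbers $\tau_{iq}\ge0$, zero for $q<i$, with

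$$\sum_q\tau_{iq}=a_k,\qquad\sum_i\tau_{iq}\le w_q .$$

Let each variable of $V_i$ in the scope put weight $(\tau_{iq}/a_k)M^{i-q}$ on the value $M^q$. These weights sum to at most $1$, and the remainder goes on the value $0$. The mean of the variable is then $M^i$. The load on $M^q$ is

$$\sum_{i\le k}\frac{a_k}{M^i}\cdot\frac{\tau_{iq}}{a_k}M^{i-q}\le\frac{w_q}{M^q}.$$

Thus the load on every value is at most its upper bound minus one. Lemma 1(iii), applied to this scope alone, provides the random vector required by Lemma 3. □

**Lemma 10** *For $\alpha\ge1$ and $B\ge0$, every $y\in P(\alpha u+B)$ satisfies*

$$\frac1A\sum_{j\in J}y_j\le\frac nM+\alpha\,\frac{n+p}{\gamma^p}+\frac{(\alpha+B)M^{2n}}{a_n}. \tag{12}$$

*Proof* It suffices to consider a feasible $y\in D^J$. We divide the variables into three groups.

First, consider the variables $j\in V_i$ with $y_j\le M^{i-1}$. Over all $i$, they contribute at most $\sum_i|V_i|M^{i-1}=nA/M$.

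Second, fix $k\in\{1,\dots,n\}$ and consider the variables of $V_1\cup\dots\cup V_k$ with value $M^k$. They are covered by the $A/a_k$ scopes of level $k$, so they contribute at most

$$\frac A{a_k}\big(\alpha w_k+(\alpha+B)M^k\big)\le\alpha A\,\frac{w_k}{a_k}+\frac A{a_n}(\alpha+B)M^n .$$

Every remaining variable has a positive value outside $\{M,\dots,M^n\}$. The scopes of level $n$ cover $J$, so each such value contributes at most $(A/a_n)(\alpha+B)M^n$.

There are $M^n$ positive values in total. Adding the contributions and using (10) gives (12). □

*Proof (Theorem 8)* Choose $p$ with $\gamma^p>\alpha$, and then $n$ and $M$ with

$$\frac1M+\frac{\alpha}{\gamma^p}\cdot\frac{n+p}n<1 .$$

This fixes $m=M^n$ and $\Delta=n$. Given $B$, take $L$ so large that the right-hand side of (12) is less than $n$. Since $\sum_jx_j=nA$, Lemmas 9 and 10 complete the proof. □

The factor $e$ is optimal in (4) as well. For $r=1$ no cover is needed, and we can let $L$ grow with $A/L$ fixed. Then $|C|$ and $|D|$ are constant and $|J|=O(L)$. Thus $\Lambda=O(\log L)$, and the last term of (12) still tends to zero when $B=O(\Lambda)$.

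When the smallest value is $0$ and may be used freely, the same constant governs linear maximization, with no change in the bounds.

**Corollary 11** *Let $0<\varepsilon<1$. Suppose that $l=0$, $d_0=0$, $u_0\ge\max_c|J_c|$, and $u_k\ge2\Delta/\varepsilon$ for all $k\ge1$. Then*

$$\frac{1-\varepsilon}e\,Q(u)\subseteq P(u)\subseteq Q(u).$$

*For any fixed $\varepsilon$ and $r$, there is no constant $\lambda>1/e$ such that $\lambda P_r(u)\subseteq P(u)$ for all these systems.*

*Proof* Let $x\in Q(u)$ and take $z$ as in (9). Multiply the entries with $k\ge1$ by $(1-\varepsilon)/e$, and move the remaining weight to the value $0$. The new mean is $(1-\varepsilon)x/e$, and the new loads are at most $(1-\varepsilon)u_k\le u_k-2\Delta$ for $k\ge1$. Lemma 1(i) gives the first claim.

For the second, use the system constructed above with the bounds $u+B$, where $B=\lceil2n/\varepsilon\rceil$. It meets the hypotheses, and $x\in P_r(u+B)$. By (12) with $\alpha=1$, the condition $\lambda x\in P(u+B)$ forces

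$$\lambda\le\frac1M+\frac{n+p}{n\gamma^p}+\frac{(1+B)M^{2n}}{na_n}.$$

Choosing $p,n,M,L$ large, in this order, brings the right-hand side arbitrarily close to $1/e$. □

## 5 Positive lower bounds

With positive lower bounds, the sum inequalities need not describe even one constraint (Mourtos 2016, Example 4). We therefore work directly with $P_r(l,u)$. The next theorem shows that even a complete list of the missing facets would not give an analogue of Theorem 4.

**Theorem 12**

*(i) If a system has no upper bounds and exactly $n\ge1$ positive lower bounds, then*

$$P_1(l,\infty)\subseteq P(l/n-2\Delta,\infty).$$

*(ii) For all $n\ge1$ and $\beta>1/n$ there is a domain of $n+2$ values with the following property. For all $r\ge1$ and $B\ge0$, some system on this domain, with degree $n$ and exactly $n$ positive lower bounds, has $P_r(l,\infty)\not\subseteq P(\beta l-B,\infty)$.*

*(iii) For all $\alpha,\beta>0$, $r\ge1$ and $B\ge0$, some system with domain $\{0,1,2\}$ and degree $2$ has $P_r(l,u)\ne\emptyset$ and $P(\beta l-B,\alpha u+B)=\emptyset$.*

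*Proof* (i) For $l_k>0$, define on $[d_0,d_m]$ the function

$$\phi_k(t)=\min\left\{\frac{t-d_0}{d_k-d_0},\ \frac{d_m-t}{d_m-d_k}\right\},$$

where a fraction with zero denominator is omitted. It is concave and nonnegative, and $\phi_k(d_k)=1$. Hence $\sum_{j\in J_c}\phi_k(x_j)\ge l_k$ holds for every solution of constraint $c$, and by concavity for every $x\in P_1(l,\infty)$.

Fix such an $x$. There is a distribution on $D$ with mean $x_j$ that puts weight $\phi_k(x_j)$ on $d_k$: the remainder goes on $d_0$ if $x_j<d_k$, and on $d_m$ if $x_j>d_k$. Average these distributions over the $n$ indices $k$ with $l_k>0$. The result is a fractional assignment with mean $x$ and loads at least $l_k/n$. Now apply Lemma 1(i).

(ii) Choose an integer $M\ge3$ with

$$n\Big(\beta-\frac1{M-1}\Big)>1+\frac3M. \tag{13}$$

Let $d_0=0$ and $d_k=M^{2k}$ for $1\le k\le n+1$. For a positive integer $L$ and $1\le k\le n$, put

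$$t_k=LM^{\,n+1-k},\qquad l_k=t_k-1,\qquad a_k=(1+3/M)\,t_k,$$

and let $l_0=l_{n+1}=0$.

Take a set $V$ of variables whose size is a common multiple of the $a_k$, and put $x_j=d_n$ on $V$. For each $k=1,\dots,n$, partition $V$ into blocks of size $a_k$. Extend each block to a scope of level $k$ by adding, for every $i$ with $1\le i<k$, a set of $t_i$ *private* variables with $x_j=d_i$. Private variables belong to no other scope. This description is preserved by covers, so by Lemma 2 we may assume that there is no cycle of length at most $2r$.

To show that $x\in P_r(l,\infty)$, fix a scope of level $k$ and give each private variable the value $x_j$. In the block, assign $d_i$ to $t_i$ variables for $k\le i\le n$. This uses at most $(1+2/M)t_k$ variables, so at least $t_k/M$ remain. If all of those receive $0$, the sum over the block is at most $a_kd_n$. If all receive $d_{n+1}$, it is at least $Mt_kd_n\ge a_kd_n$.

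A suitable random choice between these two assignments, followed by a uniformly random permutation of the block, therefore has expectation $x$ on the scope. Each $d_i$ with $1\le i\le n$ always occurs $t_i=l_i+1$ times, so Lemma 3 applies.

Suppose now that $x=\mathbb Ey$, where $y\in D^J$ always satisfies the lower bounds $l'=\beta l-B$. By Markov's inequality, the expected number of private variables with value $d_k$ in a scope of level $k$ is at most

$$\sum_{1\le i<k}\frac{t_id_i}{d_k}=t_k\sum_{1\le i<k}M^{\,i-k}\le\frac{t_k}{M-1}.$$

The blocks of level $k$ partition $V$. So the expected fraction of $V$ with value $d_k$ is at least $\big(l'_k-t_k/(M-1)\big)/a_k$. These fractions sum to at most $1$, whence

$$\sum_{k=1}^n\Big(\frac{l'_k}{t_k}-\frac1{M-1}\Big)\le1+\frac3M .$$

Since $l'_k/t_k\to\beta$ as $L\to\infty$, this contradicts (13) for large $L$.

(iii) Fix an integer $N>\max\{1,\alpha/\beta\}$. Partition the variables in two ways, into small scopes of size $L$ and into large scopes of size $NL$. By Lemma 2 we may assume that there is no cycle of length at most $2r$. Let

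$$l=(0,\,L-1,\,0),\qquad u=(NL+1,\,L+1,\,NL+1).$$

In any scope, give the value $1$ to exactly $L$ variables, and let each other variable be $0$ or $2$ with equal probability. By Lemma 3, the all-ones vector lies in $P_r(l,u)$.

In an assignment satisfying the loosened bounds, the fraction of variables equal to $1$ is at least $(\beta(L-1)-B)/L$, by the small scopes. By the large scopes, it is at most $(\alpha(L+1)+B)/(NL)$. For large $L$ these conditions are incompatible. □

## 6 Concluding remarks

For zero lower bounds, the exact description of two cardinality constraints extends to all systems of individually satisfiable constraints, at the price of a factor $e$ in the upper bounds and an additive rounding term. In the worst case, the facets of all subsystems with a fixed number of constraints give no better factor than the sum inequalities. A linear relaxation in the original variables with a better guarantee must contain inequalities whose validity depends on an unbounded number of constraints.

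Two restricted cases remain open. For exactly three constraints, Example 1 and Theorem 4 place the optimal factor between $4/3$ and $e$. Also, the systems of Sect. 4 use very unequal upper bounds, and we do not know the optimal factor when the values are equally spaced and all upper bounds coincide.

## 7 Appendix

*Proof of Lemma 1* (i) We use the argument of Beck and Fiala (1981). Let $F$ be the set of fractional entries of the current assignment, and suppose that $F\neq\emptyset$. Call a pair $(c,k)$ *heavy* if its load involves more than $2\Delta$ entries of $F$. Each entry occurs in at most $\Delta$ loads, so fewer than $|F|/2$ pairs are heavy. A variable with one fractional entry has at least two, so at most $|F|/2$ variables have one.

Hence some nonzero direction supported on $F$ preserves all sums $\sum_kz_{jk}$ and all heavy loads. Move along it, in each of the two senses, until an entry becomes integral. This writes the assignment as a convex combination of two with fewer fractional entries. Repeat until all assignments are integral. A load is constant while it is heavy. Afterwards at most $2\Delta$ of its entries change, each by less than $1$.

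(ii) Let $N=|J|$. For each $j$, the vector $(Nz_{jk})_k$ is a convex combination of integer vectors with sum $N$, obtained by rounding each entry up or down. By convexity, we may therefore assume that all entries of $z$ are multiples of $1/N$ and that the loads are at most $v_k+1$.

Draw the $y_j$ independently, with $\Pr[y_j=d_k]=z_{jk}$. Then $\mathbb E(1+\varepsilon)^{o(y;c,k)}\le e^{\varepsilon(v_k+1)}$. Markov's inequality and $\ln(1+\varepsilon)\ge\varepsilon/(1+\varepsilon)$ give

$$\Pr\big[o(y;c,k)>(1+\varepsilon)(v_k+1+\Lambda/\varepsilon)\big]\le e^{-\Lambda}.$$

So $y$ violates one of the stated bounds with probability at most $1/(13N)$.

Fix $a\in\mathbb R^J$, and put $X_j=a_j(y_j-x_j)$ and $X=\sum_jX_j$. We bound $\Pr[X\ge0]$ by the fourth moment method (Berger 1997). Every possible value of $X_j$ has probability at least $1/N$, so $X_j^2\le N\,\mathbb EX_j^2$ and $\mathbb EX_j^4\le N(\mathbb EX_j^2)^2$. The $X_j$ are independent with mean zero, so $\mathbb EX^4\le3N(\mathbb EX^2)^2$. If $\mathbb EX^2>0$, the inequalities of Hölder and Cauchy–Schwarz give

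$$\frac{\mathbb EX^2}{3N}\le\frac{(\mathbb EX^2)^3}{\mathbb EX^4}\le(\mathbb E|X|)^2=4(\mathbb EX^+)^2\le4\,\mathbb EX^2\cdot\Pr[X\ge0].$$

Thus $\Pr[X\ge0]\ge1/(12N)$, and this also holds if $\mathbb EX^2=0$.

Consequently, for every $a$, some $y$ satisfies the stated bounds and $\sum_ja_jy_j\ge\sum_ja_jx_j$. No hyperplane separates $x$ from the convex hull of the feasible vectors, so $x$ belongs to it.

(iii) With one scope, the conditions $z\ge0$, $\sum_kz_{jk}=1$ and $\sum_jz_{jk}\le v_k$ define a transportation polytope with integral data. Its vertices are integral. □

*Proof of Lemma 2* Let the graph have node set $V$ and edge set $E$, and let $\chi_{vw}\in\mathbb Z_2^E$ be the unit vector of the edge $vw$. On $V\times\mathbb Z_2^E$, join $(v,g)$ to $(w,g+\chi_{vw})$ for all $vw\in E$ and all $g$. This is a cover.

A cycle of the cover projects to a closed walk that never immediately reverses an edge and uses every edge an even number of times. The edges of this walk contain a cycle of the original graph, and each edge of that cycle is used at least twice. Hence the girth at least doubles. Repeating the construction proves the lemma. □
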